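# Scanning the Number of Principal Components in Regularized CCA Tests of Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized largest-root test of Li (2026) for independence of two high-dimensional vectors retains $k$ principal components of one of them. We ask what happens if every $k$ in a range proportional to the sample size $n$ is tried and the most significant one is reported. Under independence, the maximal standardized root grows like $(\frac12\log n)^{2/3}$ and has a Gumbel limit. The limit is governed by an effective number of tests of order $n^{1/3}$, which is an explicit function of one observed spectrum. We also find the limit law of the selected $k$. One sample is assumed Gaussian, while the other is subject to no distributional assumption. The result gives a $p$-value in closed form. It is a Darling–Erdős theorem for the top eigenvalues of the nested corners of a randomly rotated matrix with a general spectrum.

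**Keywords:** canonical correlation analysis; ridge regularization; corners process; scan statistic; Gumbel law.

## 1. Introduction

A test of independence that first reduces one group of variables to its leading principal components (PCs) must choose how many to keep. Too few components miss the dependence, and too many add noise. The best number depends on the unknown alternative, so it is tempting to try them all. This paper determines the cost of doing so.

Let $n$ joint observations of $X\in\mathbb R^{p_1}$ and $Y\in\mathbb R^{p_2}$ be given, and put $N=n-1$. Expressing the centered data in an orthonormal basis of $1_n^\perp$ gives matrices $\mathbf X\in\mathbb R^{p_1\times N}$ and $\mathbf Y\in\mathbb R^{p_2\times N}$. Let $\mathbf U_k$ contain the first $k$ right singular vectors of $\mathbf Y$, and let $\mathbf P_k=\mathbf U_k\mathbf U_k^T$. Li (2026) bases a test on the largest eigenvalue $\ell_{\max}(k,\lambda)$ of
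$$
\mathbf F_{k\lambda}=\frac1k\mathbf X\mathbf P_k\mathbf X^T\Big(\frac1{N-k}\mathbf X(I-\mathbf P_k)\mathbf X^T+\lambda I\Big)^{-1}.
$$
That paper proves a Tracy–Widom limit for one prescribed $k\asymp n$. In practice it recommends choosing $k$ from the data, between $0.01n$ and $0.5n$.

We scan over the integers in $\mathcal K=[\gamma_1N,\gamma_2N]$. As $k$ varies, we hold fixed the penalty $N\lambda$ added to the residual sum of squares, so the ridge parameter at level $k$ is $\lambda_k=N\lambda/(N-k)$. The roots are put on the scale of squared correlations:
$$
r_k=\frac{k\,\ell_{\max}(k,\lambda_k)}{N-k+k\,\ell_{\max}(k,\lambda_k)}.
$$

Let $1\ge h_1\ge\dots\ge h_N\ge0$ be the eigenvalues of the ridge hat matrix $\mathbf H=\mathbf X^T(\mathbf X\mathbf X^T+N\lambda I)^{-1}\mathbf X$. For $w>h_1$, define
$$
M_j(w)=\sum_{i=1}^N(w-h_i)^{-j},\qquad \kappa(w)=N-\frac{M_1(w)^2}{M_2(w)}.
$$
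Let $w_k$ solve $\kappa(w_k)=k$. With each $M_j$ evaluated at $w_k$, put
$$
E_k=w_k-\frac{M_1}{M_2},\qquad \sigma_k=\Big(\frac{M_1M_3-M_2^2}{M_1M_2^3}\Big)^{1/3},\qquad \epsilon_k=\frac1{\sigma_kM_1}.\tag{1.1}
$$
The standardized roots, the scan statistic and the effective number of tests are
$$
y_k=\frac{r_k-E_k}{\sigma_k},\qquad Z=\max_{k\in\mathcal K}y_k,\qquad \mathcal N=\sum_{k\in\mathcal K}\epsilon_k^2.\tag{1.2}
$$
We write $\hat k$ for a maximizer. Our main result is that, under independence,
$$
\hat p=1-\exp\{-\mathcal N\psi(Z)\},\qquad \psi(x)=\frac{x^{1/4}}{4\sqrt\pi}\,e^{-\frac23x^{3/2}},\tag{1.3}
$$
is asymptotically uniform on $(0,1)$. For $x<1$ we set $\psi(x)=\psi(1)$.

Section 2 discusses earlier work. Section 3 states the null theory, Section 4 treats power, and Section 5 covers implementation and limitations. The main proofs are in the Appendix.

## 2. Literature Review and Contribution

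For a single number of components, Tracy–Widom limits for the largest canonical correlation are due to Johnstone (2008) and Han, Pan and Yang (2018). Li (2025, 2026) obtained the regularized versions, and Yang and Pan (2015) studied a regularized trace statistic. Song et al. (2016) proposed a detector that maximizes over PCA ranks, with a separate threshold at each rank. We know of no earlier null law for a largest root maximized over the rank.

The closest probabilistic work concerns nested minors. Paquette and Zeitouni (2017) and Baslingker et al. (2024) proved a law of fractional logarithm for the top eigenvalues of GUE minors. Bao et al. (2025) extended it to Wigner matrices, and Bao and Xu (2026) to Gaussian $\beta$ corners. These are almost-sure statements about the leading order of the extremes. Chen and Pu (2026) proved a Gumbel limit for the maximum of a different object, the Airy$_1$ process, using Fredholm determinants.

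Our contribution has two parts. First, we obtain the limit law of the maximum and of its location, including the constant. This is the analogue for corners of the theorem of Darling and Erdős (1956) for partial sums. Second, we allow a general spectrum, as ridge regularization requires. The relevant tail probabilities are of order $n^{-1/3}$ up to logarithms, so a Tracy–Widom limit does not determine them. We compute them up to a factor $1+o(1)$.

Several ideas come from earlier work:

- The expected Euler characteristic method for largest eigenvalues is due to Kuriki and Takemura. Kuriki (2023) gives its edge limit for the classical ensembles.
- Local laws along characteristics follow Huang and Landon (2019) and Adhikari and Huang (2020).
- Martingale expansions of the secular equation appear in Bao et al. (2025) and Bao and Xu (2026).
- Obtaining a crossing probability from expected sojourn times is the method of Berman (1982) and Aldous (1989).

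## 3. Asymptotic Theory Under Independence

*Notation.* The letters $c,C$ denote positive constants, and $A\asymp B$ means $cB\le A\le CB$.

We use the following conditions.

**C1** *(Range).* The constants $0<\gamma_1<\gamma_2<1$ are fixed, and $\mathbb P(\operatorname{rank}\mathbf Y\ge\gamma_2N)\to1$. The parameter $\lambda\ge0$ may be any function of $N$ and the singular values of $\mathbf X$ for which $\mathbf X\mathbf X^T+N\lambda I$ is invertible.

**C2** *(One Gaussian sample).* At least one of the two samples is i.i.d. Gaussian, with any mean and covariance.

**C3** *(Edge regularity).* For some $c_0>0$ and $\gamma_3\in(\gamma_2,1)$, we have $\mathbb P\{\kappa(h_1+c_0)\ge\gamma_3N\}\to1$.

The null hypothesis is that $\mathbf X$ and $\mathbf Y$ are independent. The other sample in C2 may be heavy-tailed, serially dependent or deterministic.

### 3.1 Preliminaries

**Lemma 3.1.** (i) The root $r_k$ is the largest eigenvalue of $\mathbf U_k^T\mathbf H\mathbf U_k$.

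(ii) Assume independence and C2. Given $h_1,\dots,h_N$, the $r_k$ with $k\le\operatorname{rank}\mathbf Y$ have the joint law of the top eigenvalues of the upper-left $k\times k$ corners of $O^T\operatorname{diag}(h_i)O$, where $O$ is Haar orthogonal.

*Proof.* Put $B=\mathbf X\mathbf X^T+N\lambda I$ and $B_k=\mathbf X\mathbf P_k\mathbf X^T$. Then $\mathbf F_{k\lambda_k}=\frac{N-k}kB_k(B-B_k)^{-1}$. Its eigenvalues are $\frac{N-k}k\frac r{1-r}$, where $r$ runs over the eigenvalues of $B^{-1}B_k$. The nonzero values of $r$ are the nonzero eigenvalues of $\mathbf U_k^T\mathbf H\mathbf U_k$.

For (ii), multiply the Gaussian data matrix on the right by an independent Haar matrix. This preserves the joint law of the data and rotates either $\mathbf H$ or all the $\mathbf U_k$. ∎

Unless all $h_i$ are equal,
$$
\kappa'=-2M_1(M_1M_3-M_2^2)/M_2^2<0,\qquad\kappa(\infty)=0.
$$
So C3 ensures that $w_k$ exists, is unique, and is at least $h_1+c_0$ for $1\le k\le\gamma_3N$. The number $E_k$ is the right edge of the free compression of the spectrum of $\mathbf H$, in the sense of Nica and Speicher (1996).

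**Remark 3.1.** Suppose $\lambda>0$ is fixed and the spectral distribution of $\mathbf X^T\mathbf X/N$ converges to a compactly supported law with mean $\bar s$ and variance $v>0$.

- If this law has a square-root right edge and there are no outliers above it, C3 holds for every $\gamma_2<1$. Indeed, in the limit $M_2/N$ diverges at the edge while $M_1/N$ stays bounded.
- With outliers of any size, as in factor models, C3 holds for $\gamma_2<v/\{v+(\lambda+\bar s)^2\}$. This follows from $\kappa(h_1+c_0)\ge\kappa(1+c_0)$ with $c_0$ small.

If $\lambda=0$ and $p_1/N\to q>0$, then $\mathbf H$ is a projection and C3 holds when $q+\gamma_2<1$.

### 3.2 Asymptotic distribution of the scan statistic

**Theorem 3.2.** Assume independence and C1–C3. Then $\mathcal N\asymp N^{1/3}$ with probability tending to one, and
$$
\Big(\mathcal N\psi(Z),\ \ \mathcal N^{-1}\!\!\sum_{k\in\mathcal K,\ k\le\hat k}\!\!\epsilon_k^2\Big)\xrightarrow{D}(\mathcal E,\mathcal U),
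$$
where $\mathcal E$ is standard exponential, $\mathcal U$ is uniform on $(0,1)$, and the two are independent. In particular, $\hat p$ is asymptotically uniform, and for every real $t$,
$$
\mathbb P\Big\{\tfrac23Z_+^{3/2}-\log\mathcal N-\tfrac16\log\big(\tfrac32\log\mathcal N\big)+\log(4\sqrt\pi)\le t\Big\}\to\exp(-e^{-t}).
$$

It follows that $Z/(\frac12\log N)^{2/3}\to1$ in probability. This constant agrees with the law of fractional logarithm for real Wigner minors. Comparing $y_{\hat k}$ with a fixed Tracy–Widom quantile therefore gives a test whose size tends to one.

The proof also gives the tail of a single root.

**Theorem 3.3.** Assume independence and C2. Condition on a spectrum with $\kappa(h_1+c_0)\ge\gamma_3N$ and on $\operatorname{rank}\mathbf Y\ge\gamma_2N$. If $x\asymp(\log N)^{2/3}$, then uniformly in $k\in\mathcal K$ and in the spectrum,
$$
\mathbb P(y_k>x)=(1+o(1))\,\frac{e^{-\frac23x^{3/2}}}{4\sqrt\pi\,x^{3/4}}.
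$$

**Remark 3.2.** The two theorems are linked as follows. In the clock $\sum\epsilon_k^2$, a root near height $x$ moves like a Brownian motion with variance $2$ and drift $-\sqrt x$. After reaching $x$, it spends mean time $1/x$ above that level. The rate of excursions is thus $x$ times the tail probability, which is $\psi(x)$.

## 4. Power Analysis

Conditions C1 and C3 do not involve independence. When they hold, the test that rejects for $\hat p\le\alpha$ does so as soon as
$$
r_k-E_k\ge C(N^{-1}\log N)^{2/3}\quad\text{for some }k\in\mathcal K.\tag{4.1}
$$
Hence it is consistent whenever the root separates from the edge for some unknown $k$. For $\lambda=0$ we can say when this happens.

Consider a rank-one alternative in which, after an invertible linear transformation of $X$, the first row of $\mathbf X$ is $\varrho\xi+\sqrt{1-\varrho^2}\,g_1$ and the other rows are $g_2,\dots,g_{p_1}$. Here $\varrho\in(0,1)$, and the $g_i$ are independent standard Gaussian vectors, independent of $(\xi,\mathbf Y)$.

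**Proposition 4.1.** Assume C1, $\lambda=0$ and $p_1/N\to q\in(0,1-\gamma_2)$. Suppose that $\|\xi\|^2/N\to1$ and $\|\mathbf P_k\xi\|^2/N\to c_\gamma$ in probability, for some $k\in\mathcal K$ with $k/N\to\gamma\ne q$. The power of the scan tends to one if
$$
\varrho^2\,\frac{c_\gamma-\gamma}{\sqrt{\gamma(1-\gamma)}}>\sqrt{\frac q{1-q}}.
$$

*Proof.* Given the first row and $\mathbf Y$, the law of $r_k$ depends only on the angle between that row and the range of $\mathbf P_k$. Its squared cosine tends to $\gamma+\varrho^2(c_\gamma-\gamma)$. The same limit arises in Gaussian CCA with dimensions $p_1,k$ and one nonzero squared canonical correlation $t=\varrho^2(c_\gamma-\gamma)/(1-\gamma)$.

Rotating the first row by $o(1)$ changes the projection $\mathbf H$ by $o_P(1)$ in norm, because its component orthogonal to the other rows has relative length tending to $\sqrt{1-q}$. So $r_k$ has the same limit in both models. Bao, Hu, Pan and Zhou (2019) show that, for $t>\{q\gamma/((1-q)(1-\gamma))\}^{1/2}$, this limit strictly exceeds
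$$
\big(\sqrt{q(1-\gamma)}+\sqrt{\gamma(1-q)}\big)^2=\lim E_k.
$$
Now apply (4.1). ∎

## 5. Practical Guidance and Discussion

Calibration requires the singular values of $\mathbf X$ and, for each $k$, the root of one monotone scalar equation. No population spectrum is estimated. By C1, choosing $\lambda$ from those singular values needs no further correction.

The result has three limitations. It does not cover $k=o(n)$ or two non-Gaussian samples. It holds $(N-k)\lambda_k$ fixed rather than $\lambda_k$, which is what makes the roots come from corners of one matrix. Finally, we give no rate of convergence and no simulations, and Gumbel approximations are often slow. For small $n$, Lemma 3.1(ii) allows the exact conditional null law of $Z$ to be simulated.

## Appendix A. Technical Proofs

The proof has four steps.

1. We compute the probability that an odd number of eigenvalues exceed a given level.
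2. A local law shows that the answer survives conditioning on a distant larger corner.
3. We show that two eigenvalues are rarely high together.
4. We evaluate the length of an excursion and conclude.

### A.1 Basic definitions

By Lemma 3.1, it suffices to treat deterministic $h_i\in[0,1]$ with $\kappa(h_1+c_0)\ge\gamma_3N$. Let $H_k$ be the corners in that lemma, with eigenvalues $r_k=r_{k,1}\ge\dots\ge r_{k,k}$. Put
$$
y_{k,i}=(r_{k,i}-E_k)/\sigma_k,\qquad G_k(z)=\operatorname{tr}(z-H_k)^{-1},\qquad G=G_N=M_1.
$$
Throughout, $x\asymp(\log N)^{2/3}$ is deterministic, and
$$
\mathcal K^+=[\gamma_1N/2,\ (\gamma_2+\gamma_3)N/2],\qquad K_0=\lfloor\gamma_3N\rfloor,\qquad m=\lceil N^{2/3}\log^3N\rceil.
$$

An estimate holds *with high probability* (w.h.p.) if, for each $D$ and large $N$, it fails with probability at most $N^{-D}$. Its constants may depend on $D$. By Markov's inequality, such an estimate w.h.p. also has conditional failure probability at most $N^{-D}$, given any $\sigma$-field.

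Given the spectra of $H_k,\dots,H_N$, the matrix $H_k$ is orthogonally invariant. By Cramer's rule, the spectra can therefore be generated downward by
$$
\frac{\det(z-H_{k-1})}{\det(z-H_k)}=\frac{W_k(z)}{\sum_i\chi_{k,i}},\qquad W_k(z)=\sum_{i=1}^k\frac{\chi_{k,i}}{z-r_{k,i}},\tag{A.1}
$$
with independent $\chi^2_1$ variables $\chi_{k,i}$. Let $\mathcal F_k=\sigma(\chi_{j,i}:j>k)$. Time runs in the direction of decreasing $k$.

Define $L_k(w)=w-(N-k)/G(w)$. Differentiation gives
$$
L_k'=\frac{k-\kappa}{N-\kappa},\qquad E_k=L_k(w_k),\qquad\sigma_k^3=\frac{L_k''(w_k)}{2G'(w_k)^2}.\tag{A.2}
$$
Writing $\operatorname{Var}(h)$ for the empirical variance of the $h_i$, we also have
$$
\frac{\kappa(w)}N\le\frac{w^2\operatorname{Var}(h)}{(w-h_1)^4},\qquad M_1M_3-M_2^2=\frac12\sum_{i,j}\frac{(h_i-h_j)^2}{(w-h_i)^3(w-h_j)^3}.\tag{A.3}
$$
Hence $\operatorname{Var}(h)\ge c$. For $\gamma_1N/3\le k\le K_0$, we get $w_k\le C$ and $-\kappa'(w_k)\asymp N$, and so
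$$
\sigma_k\asymp N^{-2/3},\quad\epsilon_k\asymp N^{-1/3},\quad\frac{\sigma_k}{\sigma_{k-1}}=1+O(N^{-1}),\quad E_k-E_{k-1}=\sigma_k\epsilon_k+O(N^{-2}).\tag{A.4}
$$
Integrating $L_j'$ gives
$$
L_j(w_k)-L_j(w_{j\wedge K_0})\ge c(j-k)^2/N^2\qquad(k\in\mathcal K^+,\ k\le j\le N).\tag{A.5}
$$

### A.2 Step 1: The probability of an odd number of exceedances

Let $\pi_k(z)$ be the probability that $H_k$ has an odd number of eigenvalues above $z\in(h_N,h_1)$. By right-continuity, we may assume that $z$ differs from every $h_i$. Put
$$
a_i=z-h_i,\qquad A=\operatorname{diag}(a_i),\qquad\Pi_l(s)=s^{-l}\det(1+sA),\qquad\bar\Pi_l(\rho)=\max_{|s|=\rho}|\Pi_l(s)|.
$$
Let $e_l$ denote the elementary symmetric polynomial, and let $A^{(i)}$ be $A$ with coordinate $i$ removed. By Hadamard's three-circles theorem, $\log\bar\Pi_l$ is convex in $\log\rho$.

We have $|1+sae^{\mathrm i\theta}|^2=(1+sa)^2-2sa(1-\cos\theta)$. Hence, for $s>0$ with $1+sA>0$,
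$$
|\Pi_l(se^{\mathrm i\theta})|\le\Pi_l(s)e^{-(1-\cos\theta)B(s)},\qquad B(s)=\sum_i\frac{sa_i}{(1+sa_i)^2}=(s\partial_s)^2\log\Pi_l(s).\tag{A.6}
$$

**Lemma A.1.** For $k<N$, $\pi_k(z)=V_{k-1}+V_{k-3}+\cdots$, the sum running over nonnegative indices. Here $V_0=\mathbb P(g^TAg\le0)$ with $g\sim N(0,I_N)$, and for $l\ge1$,
$$
V_l=2\sum_ia_i^2\,e_{l-1}(A^{(i)})\int_0^\infty\rho^lJ_i(\rho)\frac{d\rho}\rho,\qquad J_i(\rho)=\mathbb E\big[g_i^2\,\delta_0(g^TAg)\,e^{-\rho^2|Ag|^2/2}\big].\tag{A.7}
$$

*Proof.* We use the spherical Crofton formula (Santaló, 1976, Chapters 17–18; Solanes, 2006). Let $\mathcal C\subset S^{N-1}$ be a compact domain with smooth boundary. Let $\mathrm{II}$ be its shape operator, positive on convex sets, and let $\omega_d=|S^{d-1}|$. For a uniform random $k$-dimensional subspace $\mathcal V$, half the expected Euler characteristic of $\mathcal C\cap\mathcal V$ is $V_{k-1}+V_{k-3}+\cdots$, where
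$$
V_0=\frac{|\mathcal C|}{\omega_N},\qquad V_l=\frac1{\omega_l\omega_{N-l}}\int_{\partial\mathcal C}e_{l-1}(\mathrm{II}).
$$

Take $\mathcal C=\{u:u^TAu\le0\}$. If $\nu$ eigenvalues of $H_k$ exceed $z$, then $\mathcal C\cap\mathcal V$ is almost surely homotopy equivalent to $S^{\nu-1}$. Its Euler characteristic is $2$ for odd $\nu$ and $0$ otherwise.

At $u\in\partial\mathcal C$, the operator $\mathrm{II}$ is the compression of $A/|Au|$ to $\{u,Au\}^\perp$. The compression to $(Au)^\perp$ differs from it only by the null vector $u$. Cramer's rule then gives
$$
e_{l-1}(\mathrm{II})=|Au|^{-l-1}\sum_ia_i^2u_i^2e_{l-1}(A^{(i)}).
$$
Surface measure on $\partial\mathcal C$ is $2|Au|\delta_0(u^TAu)\,du$, so the resulting integrand is homogeneous of degree $-l$. Replace $u$ by $g$, using $\mathbb E|g|^{-l}=(2\pi)^{-l/2}\omega_N/\omega_{N-l}$. The constant in front becomes $2^{l/2}\Gamma(l/2)$. Finally,
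$$
2^{l/2}\Gamma(l/2)|Ag|^{-l}=2\int_0^\infty\rho^{l-1}e^{-\rho^2|Ag|^2/2}d\rho.\qquad∎
$$

For any real $u$ with $Q=1+uA+\rho^2A^2>0$, a Gaussian change of variance gives
$$
J_i(\rho)=(\det Q)^{-1/2}Q_i^{-1}\mathsf p_i.\tag{A.8}
$$
Here $\mathsf p_i$ is the density at $0$ of $\sum_j(a_j/Q_j)\chi_j$, where the $\chi_j$ are independent, $\chi_i\sim\chi^2_3$, and the others are $\chi_1^2$. The $\chi_3^2$ density is less than $1$, so $|a_i|J_i\le(\det Q)^{-1/2}$. Taking $Q=|1+sA|^2$ at a point of maximum modulus on $|s|=\rho$ yields
$$
|a_i|\rho^lJ_i(\rho)\le1/\bar\Pi_l(\rho).\tag{A.9}
$$

**Lemma A.2.** Let $0<s_1<s_2\le N$ with $1+s_2A>0$, and put $R_l=\Pi_l(s_2)/\Pi_l(s_1)$. If $R_k\ge e$ and $N$ is large, then $|V_l|\le N^3R_l^{-1/2}$ for $1\le l\le k$, and $V_0\le R_1^{-1/2}$. Moreover, $\mathbb P(r_k>z)\le N^5R_k^{-1/2}$.

*Proof.* Note that $R_l\ge R_k$. The minimum $\mu$ of $\Pi_l$ on $(0,s_2]$ is attained at an interior point $s_0$. There $l=\sum_is_0a_i/(1+s_0a_i)\le Ns_0$ and $B(s_0)\ge0$. By (A.6), $\bar\Pi_l(s_0)=\mu$, so $|e_j(A)|\le\mu s_0^{l-j}$ for all $j$. We have
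$$
a_ie_{l-1}(A^{(i)})=-\sum_{j\ge1}(-a_i)^je_{l-j}(A)=\sum_{j\ge0}(-a_i)^{-j}e_{l+j}(A).
$$
Use the first sum if $s_0|a_i|\le1$ and the second otherwise. This gives $|a_ie_{l-1}(A^{(i)})|\le N\mu$.

For $\rho\le s_2$, take $Q=(1+s_2A)(1+sA)$ with $s=\rho^2/s_2$. Then $|a_i|\rho^lJ_i\le\{\Pi_l(s_2)\Pi_l(s)\}^{-1/2}$. Here $\Pi_l(s)\ge\mu$. For $s\le1/N$ we even have $\Pi_l(s)\ge c\mu/(Ns)$, since $\det(1+sA)\asymp1$ there.

For $\rho\ge s_2$, use (A.9). By convexity, the slope of $\log\bar\Pi_l$ in $\log\rho$ is there at least $1/\log(s_2/s_0)\ge1/(2\log N)$. Altogether,
$$
\int_0^\infty|a_i|\rho^lJ_i\frac{d\rho}\rho\le C\log N\,\{\mu\,\Pi_l(s_2)\}^{-1/2}.
$$
Since $\mu\le\Pi_l(s_1)$, the bound on $V_l$ follows.

For $l=1$, the coefficient bound with $j=0$ gives $\mu s_0\ge1$. Hence $\det(1+s_2A)\ge R_1$, and Chernoff's inequality gives $V_0\le R_1^{-1/2}$.

By interlacing, the number of eigenvalues of $H_j$ above $z$ increases with $j$ in steps of $0$ or $1$. Thus $\mathbb P(r_k>z)\le\sum_{j\le k}\pi_j(z)$, which proves the last claim. ∎

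With $s=1/(w-z)$, we have
$$
\partial_w\log\Pi_j(s)=G(w)\,\frac{L_j(w)-z}{w-z}.
$$
Let $j\ge\gamma_1N/2$ and $k=j\wedge K_0$. On $[w_k-d,w_k]$ we have $L_j(w)\le L_j(w_k)+Cd^2$, since $L_j=L_k+(j-k)/G$. Take $z=L_j(w_k)+2Cd^2$, and let $s_1,s_2$ correspond to the ends of this interval. Lemma A.2 gives $\mathbb P(r_j>z)\le N^5e^{-cNd^3}$; the case $z\ge h_1$ is trivial. Consequently, w.h.p.,
$$
r_j\le L_j(w_{j\wedge K_0})+CxN^{-2/3}\quad(j\ge\gamma_1N/2),\qquad y_k\le C_0x\quad(k\in\mathcal K^+).\tag{A.10}
$$
We take $C_0\ge1$.

The next result is stated under a weaker condition than C3, because it will also be applied to the corners $H_K$.

**Proposition A.3.** Suppose that $h_i\in[0,1]$, $k\ge cN$, and $w_k$ exists with $w_k-h_1\ge N^{-o(1)}$. Then $\pi_k(E_k+\sigma_kx)=(1+o(1))\psi(x)/x$.

*Proof.* By (A.3), $M_j=N^{1+o(1)}$, $\sigma_k=N^{-2/3+o(1)}$ and $\epsilon:=\epsilon_k=N^{-1/3+o(1)}$. The edge $E_k$ is the mean of the $h_i$ with weights $(w_k-h_i)^{-2}/M_2$, so $z=E_k+\sigma_kx$ lies in $(h_N,h_1)$. The numbers $t_i=(E_k-h_i)/(w_k-h_i)$ satisfy, by (1.1),
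$$
\sum t_i=\sum t_i^2=k,\qquad\sum t_i^2(1-t_i)=\epsilon^{-3}.\tag{A.11}
$$
Put $s_*=1/(w_k-z)$. Then $s_*a_i/(1+s_*a_i)=t_i+\sigma_kx/(w_k-h_i)$. For complex $|\zeta|\le N^{1/4}$, Taylor's formula gives
$$
\log\frac{\Pi_k(s_*e^{-\epsilon\zeta})}{\Pi_k(s_*)}=\frac{\zeta^3}3-x\zeta+O\big(N^{-1/3+o(1)}(1+|\zeta|)^4\big).\tag{A.12}
$$
So $\Pi_k$ has a local minimum $s_1$ and a local maximum $s_2>s_1$, at $\zeta=\pm\sqrt x+O(N^{-1/3+o(1)})$ respectively. At these points,
$$
B:=B(s_1)\sim\frac{2\sqrt x}{\epsilon^2},\qquad\log R_l=\tfrac43x^{3/2}+o(1)+(2+o(1))(k-l)\epsilon\sqrt x.\tag{A.13}
$$
By Lemma A.2, the terms with $k-l>N^{0.35}$ are smaller than every power of $N$. Assume from now on that $k-l\le N^{0.35}$.

*The symmetric polynomial.* Apply Cauchy's formula on $s=s_1e^{\mathrm i\theta}$ and rescale $\theta$ by $B^{-1/2}$. Inequality (A.6), applied to $A^{(i)}$, gives a Gaussian majorant. Expansion (A.12) gives the pointwise limit, since the cubic term is $O(x^{-3/4})$. Uniformly in $i$ and in $k-l\le1/\epsilon$,
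$$
e_{l-1}(A^{(i)})=\frac1{2\pi}\int_{-\pi}^\pi\frac{s\,\Pi_l(s)}{1+sa_i}\,d\theta=(1+o(1))\frac{s_1\Pi_l(s_1)}{(1+s_1a_i)\sqrt{2\pi B}}.\tag{A.14}
$$
For larger $k-l$, the same holds with $O(1)$ in place of $1+o(1)$.

*The central part of the integral.* Put
$$
\rho_0^2=s_1s_2,\qquad Q^0=(1+s_1A)(1+s_2A),\qquad\alpha_j=\frac{\rho_0a_j}{Q_j^0},\qquad\beta_j=\frac{\rho_0^2a_j^2}{Q_j^0}.
$$
The two critical-point equations give $\sum\alpha_j=0$ and $\sum\beta_j=k$. Let $\beta^\perp$ be the component of $\beta$ orthogonal to $\alpha$, so that $\sum\beta_j^\perp=k$.

Up to errors $N^{-1/3+o(1)}$, we have $\alpha_j=t_j(1-t_j)$ and $\alpha_j+\beta_j=t_j$. By (A.11) and Cauchy–Schwarz, $|\alpha|^2=N^{1+o(1)}$, and
$$
\Theta:=k-|\beta^\perp|^2\sim\epsilon^{-6}/|\alpha|^2=N^{1+o(1)}.
$$
For $\rho^2=\rho_0^2(1+d)$ with $|d|\le N^{-0.3}$, the choice $Q_j=Q_j^0(1+d\beta_j^\perp)$ is admissible in (A.8). It gives
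$$
\rho^l(\det Q)^{-1/2}=\frac{\exp\{-\Theta d^2/4+O((k-l)|d|+N^{1+o(1)}|d|^3)\}}{\{\Pi_l(s_1)\Pi_l(s_2)\}^{1/2}}.
$$

The variable $\sum_j\alpha_j\chi_j/(1+d\beta_j^\perp)$ has mean $O(N^{0.4+o(1)})$ and variance $(2+o(1))|\alpha|^2$. Its coefficients are bounded by some $a_*=N^{o(1)}$. Its characteristic function at $t$ is bounded in modulus by $(1+4a_*^2t^2)^{-|\alpha|^2/(5a_*^2)}$. Fourier inversion therefore gives $\mathsf p_i\sim\rho_0(4\pi|\alpha|^2)^{-1/2}$, uniformly in $i$ and $d$. So the central part of the integral in (A.7) equals
$$
(1+o(1))\frac{\rho_0\,\epsilon^3}{2Q_i^0}\{\Pi_l(s_1)\Pi_l(s_2)\}^{-1/2}.\tag{A.15}
$$

*The outer part.* The central range ends at $\Re\zeta=\Delta_1$ and $\Re\zeta=-\Delta_2$, with $\Delta_1,\Delta_2=N^{1/30+o(1)}$. Evaluate (A.12) at $\Delta_1$ and at $-\Delta_2(1+\mathrm i)$. At both ends, $\log\bar\Pi_l$ exceeds $\log\bar\Pi_l(s_1)=\log\Pi_l(s_1)$ by at least $N^{0.1-o(1)}$. By convexity and (A.9), the outer integral of $|a_i|\rho^lJ_i$ is at most $e^{-N^{0.09}}/\Pi_l(s_1)$. This is negligible, since $\log R_l\le N^{0.02}$.

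*Summation.* By (A.11), $\sum_ia_i^2s_1\rho_0/\{(1+s_1a_i)Q_i^0\}\sim\epsilon^{-3}$. So (A.14) and (A.15) give $V_l\sim(2\pi BR_l)^{-1/2}$ for $k-l\le1/\epsilon$, and a bound of the same order for the other $l$. Summing over odd $k-l$ with (A.13),
$$
\pi_k(z)\sim\frac{\epsilon\,e^{-\frac23x^{3/2}}}{2\sqrt\pi\,x^{1/4}}\cdot\frac1{2\epsilon\sqrt x}=\frac{\psi(x)}x.\qquad∎
$$

### A.3 Step 2: A local law

**Lemma A.4.** Let $h_1+c\le\Re w\le C$, and let $\Im w>0$ be at most a small constant. Put
$$
g=G(w),\qquad z_j=L_j(w),\qquad\eta_j=\Im z_j,\qquad\beta=\Im(1/g)=\eta_j-\eta_{j-1}.
$$
Assume $\eta_k\ge N^{-0.7}$. Take either $d_j=\eta_j$ for all $j$ or $d_j=\eta_j^2/\eta_k$ for all $j$, and assume $d_N\le1$. Suppose that w.h.p. $\operatorname{dist}(z_j,\operatorname{spec}H_j)\ge cd_j$ for all $j\ge k$. With $C_1$ a large constant, suppose also that
$$
\Lambda:=C_1\sqrt{\log N}\Big(1+\sum_{j>k}\beta/d_j\Big)\le\eta_k|\Im g|.
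$$
Then w.h.p. $|G_k(z_k)-g|\le\Lambda/\eta_k$.

*Proof.* We have $|g|\asymp N$, $|\Im g|\asymp N\Im w$ and $|\Im g|\le|g|/2$. Put $D_j=G_j(z_j)-g$, so that $D_N=0$. Stop at the first level where $|D_j|>\Lambda/\eta_j$ or the distance bound fails. Before that time,
$$
\sum_i|z_j-r_{j,i}|^{-2}=\frac{|\Im G_j(z_j)|}{\eta_j}\le\Sigma_j:=\frac{2|\Im g|}{\eta_j}\asymp\frac{N^2\beta}{\eta_j}.
$$
Also $\Sigma_jd_j\le CN$, because $d_j/\eta_j\le1/\Im w$. The segment from $z_j$ to $z_{j-1}=z_j-1/g$ has length $o(\eta_j)$. On it, $|G_j|\asymp N$, $|G_j'|\le C\Sigma_j$ and $|G_j''|\le C\Sigma_j/d_j$.

By (A.1), $G_{j-1}=G_j+W_j'/W_j$. Let $\Delta=W_j-G_j$. At $z_{j-1}$, the variables $\Delta$ and $\Delta'$ are conditionally centered, with subexponential norms $O(\Sigma_j^{1/2})$ and $O(\Sigma_j^{1/2}/d_j)$. On the event that they are at most $\log^2N$ times these bounds,
$$
\frac{W_j'}{W_j}-\frac{G_j'}{G_j}=\Big(\frac{\Delta'}{G_j}-\frac{G_j'\Delta}{G_j^2}\Big)\big(1+O(|\Delta|/N)\big).
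$$
Taylor's formula along the segment now gives
$$
D_{j-1}=(1+\alpha_j)D_j+\xi_j,\qquad\alpha_j=-\frac{G_j'(z_j)}{g\,G_j(z_j)}.
$$
Set $\xi_j=0$ off the event above and after stopping. Then $\xi_j$ has conditional mean $O(\beta/(\eta_jd_j))$ and conditional variance $O(\beta/(\eta_jd_j^2))$, and $|\xi_j|\le N^{-0.1}/d_j$.

Since $d_j/\eta_j$ is nondecreasing, $\sum_{j>i}\beta/(\eta_jd_j^p)\le d_i^{-p}$ for $p=1,2$. By Freedman's martingale inequality, w.h.p.
$$
\Big|\sum_{j>i}\xi_j\Big|\le\frac{C\sqrt{\log N}}{d_i}\qquad\text{for all }i\ge k.
$$
Moreover,
$$
|\alpha_j|\le\frac\beta{\eta_j}\Big(1+\frac{C\Lambda}{\eta_j|\Im g|}\Big),\qquad\text{so}\qquad\prod_{i<l<j}(1+|\alpha_l|)\le C\frac{\eta_j}{\eta_i}.
$$
Solve the recursion for $D_i-\sum_{j>i}\xi_j$. Up to and including the stopping level,
$$
|D_i|\le\frac{C\sqrt{\log N}}{\eta_i}\Big(1+\sum_{j>i}\beta/d_j\Big),
$$
with $C$ independent of $C_1$. For $C_1>C$, w.h.p. no stopping occurs. ∎

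**Corollary A.5.** Put $\eta=x^{3/4}$ and $\widetilde G_k(\zeta)=\sum_i(\zeta-y_{k,i})^{-1}$. Fix $\delta>0$. W.h.p., for all $k\in\mathcal K^+$ and $y\in[\delta x,3C_0x]$,
$$
\widetilde G_k(y+\mathrm i\eta)=\epsilon_k^{-1}-\sqrt y+O(x^{1/4}),\qquad\#\{i:y_{k,i}\ge\delta x\}\le Cx^{5/4}.\tag{A.16}
$$

*Proof.* By (A.2), the equation $L_k(w)=E_k+\sigma_k(y+\mathrm i\eta)$ has a solution with
$$
w=w_k+\frac{\sqrt{y+\mathrm i\eta}+o(1)}{\sigma_kM_2(w_k)},\qquad\sigma_kg=\epsilon_k^{-1}-\sqrt{y+\mathrm i\eta}+o(1).
$$
Thus $\Im w\asymp N^{-1/3}x^{1/4}$, $\eta_k|\Im g|\asymp x$ and $\Re(1/g)\ge1/G(w_k)$. The last inequality gives $\Re z_j\ge L_j(w_k)$ for $j\ge k$.

Put $\theta_j=\eta_j/\eta_k-1\asymp(j-k)N^{-2/3}x^{-1/2}$. By (A.5) and (A.10),
$$
\Re z_j-r_j\ge xN^{-2/3}(c\theta_j^2-C).
$$
Use this for large $\theta_j$, and the trivial lower bound $\eta_j$ on the distance for bounded $\theta_j$. The distance condition then holds with $d_j=\eta_j^2/\eta_k$. Here $d_N\asymp x^{-1/4}$ and $\sum_{j>k}\beta/d_j\le1$, so $\Lambda=O(x^{3/4})$.

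Lemma A.4 gives $\widetilde G_k(y+\mathrm i\eta)=\sigma_kg+O(1)$. A polynomially fine grid makes this uniform in $y$. Taking imaginary parts, each interval of length $\eta$ in the range contains $O(x)$ of the $y_{k,i}$. Together with (A.10), this proves the count. ∎

Let $I_k$ be the indicator that an odd number of the $y_{k,i}$ exceed $x$.

**Corollary A.6.** W.h.p., uniformly over $k\in\mathcal K$ and $K\in\mathcal K^+$ with $K-k\ge N^{1-o(1)}$,
$$
\mathbb E[I_k\mid\mathcal F_K]=(1+o(1))\psi(x)/x.
$$

*Proof.* Put $\theta=(K-k)/N$. By (A.2) and (A.5), on a disc $|w-w_k|\le c\theta$ we have
$$
|L_K'|\asymp\theta,\qquad|\Im L_K(w)|\asymp\theta|\Im w|,\qquad\Re L_K(w)\ge E_K+c'\theta^2.
$$
By (A.10), $F=G_K\circ L_K-G$ is analytic on this disc and bounded by $N^{1+o(1)}$. Lemma A.4, with $d_j=\eta_j$ and a grid argument, gives $|F(w)|\le N^{o(1)}/|\Im w|$ for $|\Im w|\ge N^{-0.4}$. The mean of $\log^+|F|$ over the boundary circle is therefore $o(\log N)$. By subharmonicity, $|F|\le N^{o(1)}$ on the disc of half the radius.

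Let $L^*(\zeta)=\zeta-(K-k)/G_K(\zeta)$, the analogue of $L_k$ for the matrix $H_K$. On the smaller disc,
$$
L^*\circ L_K=L_k+O(N^{-1+o(1)}).
$$
By Cauchy's estimates, $L^*$ has a real critical point $w^*=L_K(w_k)+O(N^{-1+o(1)})$, and $w^*-r_K\ge N^{-o(1)}$. By (A.2) and the chain rule, the corresponding parameters satisfy
$$
E^*=E_k+O(N^{-1+o(1)}),\qquad\sigma^*/\sigma_k=1+O(N^{-1+o(1)}).
$$
Given $\mathcal F_K$, the remaining chain consists of the corners of a rotated copy of $H_K$. Apply Proposition A.3 to $H_K$, at height $x+O(N^{-1/3+o(1)})$. ∎

### A.4 Step 3: Two eigenvalues are rarely high together

**Lemma A.7.** Fix $\delta_0>0$. W.h.p., for all $k,j\in\mathcal K^+$ with $j\ge k+2m$,
$$
\mathbb P\Big(\max_{k\le l\le k+m}y_l>x\,\Big|\,\mathcal F_j\Big)\le N^{\delta_0}e^{-\frac23x^{3/2}},\qquad\mathbb P\Big(\max_{k\le l\le k+m}y_{l,2}>0.9x\,\Big|\,\mathcal F_j\Big)\le e^{-x^{3/2}}.\tag{A.17}
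$$

*Proof.* Fix a small $\delta>0$ and a large $D$. Let $\mathcal G_k\in\mathcal F_k$ be the event that (A.16) and $y_l\le C_0x$ hold at every level $l\ge k$ in $\mathcal K^+$.

Choose $\phi=\phi_0^4$, with $\phi_0\ge0$ smooth and compactly supported in $(\delta,3C_0)$. We require that $\phi$ be nondecreasing up to $2C_0$ and that $\phi(t)\le(1-\delta)\sqrt{t_+}$, with equality on $[2\delta,2C_0]$. Put
$$
f(y)=\sqrt x\int_{-\infty}^y\phi(t/x)\,dt,\qquad\Phi_k=\sum_if(y_{k,i}).
$$
We claim that on $\mathcal G_k$,
$$
\mathbb E[e^{\Phi_{k-1}}\mid\mathcal F_k]\le(1-\epsilon_k^2)e^{\Phi_k}+\epsilon_k^2e^{2x}.\tag{A.18}
$$

*One-step expansion.* In proving (A.18) we drop the index $k$, so $y_i$ means $y_{k,i}$. Put
$$
y_i'=\frac{r_{k-1,i}-E_k}{\sigma_k},\qquad\widetilde W(\zeta)=\sum_i\frac{\chi_i}{\zeta-y_i},\qquad\omega=\epsilon\widetilde W-1.
$$
Let $t\in[\delta x,3C_0x]$ and $0<v\le1$. By (A.16), $\sum_i|t+\mathrm i\eta-y_i|^{-2}\le1$. Outside an event of conditional probability $e^{-c\log^2N}$, both $\max_i\chi_i$ and $\sup_t|(\widetilde W-\widetilde G)(t+\mathrm i\eta)|$ are at most $\log^2N$. Since $|t+\mathrm iv-y_i|\ge(v/\eta)|t+\mathrm i\eta-y_i|$, we then have
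$$
|\omega(t+\mathrm iv)|\le\epsilon N^{o(1)}/v.\tag{A.19}
$$

For $F\in\{f,f',f''\}$, write $\langle u\rangle=-\pi^{-1}\lim_{v\downarrow0}\int F'(t)\Im u(t+\mathrm iv)\,dt$. By interlacing,
$$
\sum_iF(y_i)-\sum_iF(y_i')=\int F'(t)\,1\{\widetilde W(t)<0\}\,dt=\langle\log(1+\omega)\rangle.
$$

We use the following fact. If $u$ is analytic in the upper half-plane and $|\Im u(t+\mathrm iv)|\le\varepsilon v^{-3}$ in the region above, then $|\langle u\rangle|\le\varepsilon N^{o(1)}$. To see this, let $I(v)=\int F'(t)\Im u(t+\mathrm iv)\,dt$. Harmonicity gives $I^{(4)}=\int F^{(5)}\Im u$. By Taylor's formula at $v=1$, $I$ is within $\varepsilon N^{o(1)}$ of a cubic polynomial on $(0,1]$. That polynomial is bounded by $\varepsilon N^{o(1)}$ on $[\frac12,1]$, and hence on $[0,1]$.

The imaginary part of the logarithm is bounded, so $|\Im\{\log(1+\omega)-\omega+\omega^2/2\}|\le C|\omega|^3$ for all $\omega$. Applying the fact with (A.19), and evaluating $\langle\omega\rangle$ and $\langle\omega^2\rangle$ by partial fractions, we obtain
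$$
\sum_iF(y_i)-\sum_iF(y_i')=\epsilon\sum_i\chi_iF'(y_i)-\epsilon^2\mathcal Q_F+O(N^{-1+o(1)}),
$$
$$
\mathcal Q_F=\frac{\langle\omega^2\rangle}{2\epsilon^2}=\frac12\sum_{i,j}\chi_i\chi_jF'[y_i,y_j]-\frac1\epsilon\sum_i\chi_iF'(y_i)=O(N^{o(1)}).
$$
Here $F'[a,b]$ is the divided difference, equal to $F''(a)$ when $a=b$.

By (A.4),
$$
y_{k-1,i}=y_i'+\epsilon+O((1+|y_i'|)/N).\tag{A.20}
$$
Expanding $f$ to second order in this shift gives
$$
\Phi_{k-1}-\Phi_k=\epsilon\sum_i(1-\chi_i)f'(y_i)+\epsilon^2\Big\{\mathcal Q_f+\sum_i(\tfrac12-\chi_i)f''(y_i)\Big\}+O(N^{-1+o(1)}).
$$
On the exceptional event, interlacing and (A.20) still give $\Phi_{k-1}-\Phi_k\le o(1)$. Hence $\mathbb E[e^{\Phi_{k-1}-\Phi_k}\mid\mathcal F_k]=1+\epsilon^2(\mathcal A+o(1))$, where
$$
\mathcal A=\sum_i\Big\{f'(y_i)^2+\tfrac12f''(y_i)-\epsilon^{-1}f'(y_i)\Big\}+\frac12\sum_{i,j}f'[y_i,y_j].
$$

*The drift is negative.* By symmetrization,
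$$
\frac12\sum_{i,j}f'[y_i,y_j]=\sum_if'(y_i)\Re\widetilde G(y_i+\mathrm i\eta)+\frac12\sum_{i,j}\frac{\eta^2f'[y_i,y_j]}{(y_i-y_j)^2+\eta^2}.
$$
Put $\phi_i=\phi(y_i/x)$. Since $\phi=\phi_0^4$, we have $|f'[y_i,y_j]|\le Cx^{-1/2}(\phi_i^{3/4}+\phi_j^{3/4})$. By (A.16), the last double sum is at most $C\sqrt x\sum_i\phi_i^{3/4}$. Therefore
$$
\mathcal A\le\sum_i\Big\{f'(y_i)\big(f'(y_i)-\sqrt{y_i}+Cx^{1/4}\big)+C\sqrt x\,\phi_i^{3/4}\Big\}\le\sum_i\big\{-2cx\phi_i+C\sqrt x\,\phi_i^{3/4}\big\},
$$
where the sums run over the $O(x^{5/4})$ indices with $\phi_i>0$. For each of them, $C\sqrt x\phi_i^{3/4}-cx\phi_i\le C'/x$. Monotonicity of $\phi$ gives $\Phi_k\le C_0x^{3/2}\sum_i\phi_i$. Thus
$$
\mathcal A\le Cx^{1/4}-c\,\Phi_k/\sqrt x.
$$
If $\Phi_k\ge x$, this is at most $-2$. Otherwise it is at most $Cx^{1/4}$. In both cases (A.18) follows.

*Conclusion.* On $\mathcal G_j$, we have $\Phi_j\le Cx^{11/4}=o(\log^2N)$. The sum of $\epsilon_l^2$ over $m$ levels is at least $c\log^3N$. Iterating (A.18) gives
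$$
\mathbb E[e^{\Phi_{k+m}}1_{\mathcal G_{k+m}}\mid\mathcal F_j]\le2e^{2x}=N^{o(1)}.
$$
As $l$ decreases from $k+m$ to $k$, the process $e^{\Phi_l}1_{\mathcal G_l}+e^{2x}\sum_{k<i\le l}\epsilon_i^2$ is a nonnegative supermartingale. It therefore reaches $e^a$ with conditional probability at most $N^{o(1)}e^{-a}$.

Take $a=f(x)$ and $a=2f(0.9x)$. As $\delta\to0$, the ratios $a/x^{3/2}$ tend to $\frac23$ and $\frac43(0.9)^{3/2}>1.1$. Choosing $\delta$ small and $D$ large proves (A.17). ∎

**Proof of Theorem 3.3.** We have $\mathbb EI_k\le\mathbb P(y_k>x)\le\mathbb EI_k+\mathbb P(y_{k,2}>x)$. Apply Proposition A.3 and the second bound in (A.17). ∎

### A.5 Step 4: Excursions and the proof of Theorem 3.2

Call a level $l$ *isolated* if $y_l\ge0.95x$ and $y_{l,2}\le0.9x$.

**Lemma A.8.** W.h.p., whenever $k<j\le k+2m$ lie in $\mathcal K$ and all levels in $(k,j]$ are isolated,
$$
y_k-y_j=\sum_{k<l\le j}\epsilon_l(1-\chi_{l,1})-\sum_{k<l\le j}\epsilon_l^2\big(\sqrt{y_l}+O(x^{1/4})\big)+O(N^{-1/4}).
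$$

*Proof.* Consider an isolated level $l$ at which (A.10) and (A.16) hold. Comparison with $\widetilde G_l(y_l+\mathrm i\eta)$ gives
$$
\mu_l:=\epsilon_l^{-1}-\sum_{i\ge2}\frac1{y_l-y_{l,i}}=\sqrt{y_l}+O(x^{1/4}),\qquad\sum_{i\ge2}\frac1{(y_l-y_{l,i})^2}\le1.
$$
Put $\zeta_l=\sum_{i\ge2}(\chi_{l,i}-1)/(y_l-y_{l,i})$. By (A.1), the decrement $d=(r_l-r_{l-1})/\sigma_l$ satisfies
$$
\frac{\chi_{l,1}}d=\sum_{i\ge2}\frac{\chi_{l,i}}{y_l-d-y_{l,i}}.
$$
The right side is at least its value at $d=0$, so w.h.p. $d\le N^{-1/3+o(1)}$. It therefore equals $\epsilon_l^{-1}-\mu_l+\zeta_l+O(N^{-1/3+o(1)})$. With (A.20),
$$
y_{l-1}-y_l=\epsilon_l(1-\chi_{l,1})-\epsilon_l^2\mu_l+\epsilon_l^2\{\chi_{l,1}\zeta_l-(\chi_{l,1}-1)\mu_l\}+O(N^{-1+o(1)}).
$$
Set the term in braces to zero at all other levels. These terms are martingale differences, and each of their moments is at most $N^{o(1)}$. By Burkholder's inequality, their total contribution over any $2m$ or fewer consecutive levels is w.h.p. $O(N^{-1/4})$. ∎

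Now suppose $\psi(x)\asymp N^{-1/3}$, so that $x^{3/2}\sim\frac12\log N$. By a diagonal argument, Lemma A.7 holds with $\delta_0=\delta_N$ for some sequence $\delta_N\to0$. We may assume $N^{\delta_N}\ge\log^2N$. Put
$$
b=\lfloor N^{1-2\delta_N}\rfloor,\qquad b'=\lfloor b/\log N\rfloor.
$$

**Lemma A.9.** W.h.p., uniformly over intervals $\mathcal B\subset\mathcal K$ with $b'\le|\mathcal B|\le2b$, and with $K=\max\mathcal B+b'$,
$$
p_{\mathcal B}:=\mathbb P\Big(\max_{k\in\mathcal B}y_k>x\,\Big|\,\mathcal F_K\Big)=(1+o(1))\,\psi(x)\sum_{k\in\mathcal B}\epsilon_k^2.
$$

*Proof.* All probabilities are conditional on $\mathcal F_K$. Let $T=x\sum_{k\in\mathcal B}\epsilon_k^2I_k$. By Corollary A.6,
$$
\mathbb ET\sim\psi(x)\sum_{k\in\mathcal B}\epsilon_k^2=N^{-o(1)}.
$$
It thus suffices to prove
$$
\mathbb ET=(1+o(1))p_{\mathcal B}+O(N^{-1/8}).\tag{A.21}
$$

Let $\tau$ be the largest $k\in\mathcal B$ with $y_k>x$. This is a stopping time, and $T=0$ if it does not exist. Apply the first bound in (A.17) given $\mathcal F_\tau$. The levels $k\le\tau-2m$ contribute to $\mathbb ET$ at most
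$$
Cp_{\mathcal B}\,x\,bN^{-2/3}N^{\delta_N-1/3}+N^{-1}=o(p_{\mathcal B})+N^{-1}.
$$

The levels in $(\tau-2m,\tau]$ contribute at most $C\log^4N$ to $T$. For this part we may therefore discard events of probability $O(N^{-1/7})$. By (A.17), these include:

- the event that $y_{l,2}>0.9x$ for some $l\in\mathcal B$;
- the event that $\tau=\max\mathcal B$ or $\tau<\min\mathcal B+2m$.

We also discard the failure of Lemma A.8. On what remains, $I_k=1\{y_k>x\}$. Interlacing and (A.20) give $y_\tau=x+O(N^{-1/3})$.

For $k\le\tau$, put
$$
u_k=x\sum_{k<l\le\tau}\epsilon_l^2,\qquad S_k=\sqrt x\sum_{k<l\le\tau}\epsilon_l(1-\chi_{l,1}).
$$
Given $\mathcal F_\tau$, $S_k$ is a random walk with independent increments and variance $2u_k$.

Fix $U>0$. With conditional probability $1-O(U/x)$, we have $|S_k|\le\sqrt x$ whenever $u_k\le U$. Induction using Lemma A.8 then gives $|y_k-x|\le2$ at these levels, and hence
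$$
\sqrt x\,(y_k-x)=S_k-u_k+o(1).
$$
By the central limit theorem, these levels contribute
$$
p_{\mathcal B}\Big\{\int_0^U\mathbb P\big(N(0,2u)>u\big)\,du+o(1)\Big\}.
$$
The integral tends to $1$ as $U\to\infty$.

Suppose next that $u_k>U$, $k>\tau-2m$ and $y_k>x$. Either the path stayed above $0.95x$ after $\tau$, or it climbed back from that height. By Lemma A.8, one of the following holds:
$$
S_k\ge0.9u_k-o(1),\qquad\text{or}\qquad\max_{k<j\le\tau}\{S_k-S_j-0.9(u_k-u_j)\}\ge0.04x^{3/2}.
$$
For $t\ge0$, we have $\mathbb Ee^{t(1-\chi_{l,1})}\le e^{t^2}$. Chernoff's inequality with exponent $0.45$ bounds the probability of the first event by $2e^{-0.2u_k}$. For the second, read the increments from $k$ upward and apply the maximal inequality to the same exponential. Its probability is at most $e^{-0.018x^{3/2}}\le N^{-c}$.

These levels therefore contribute at most $p_{\mathcal B}\{Ce^{-0.2U}+o(1)\}$. Letting $U\to\infty$ proves (A.21). ∎

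**Proof of Theorem 3.2.** By (A.4), $\mathcal N\asymp N^{1/3}$. Fix $u\in(0,1)$ and $t_1,t_2>0$. Split $\mathcal K$ into a lower interval $\mathcal K_1$ and an upper interval $\mathcal K_2$, at the point where the partial sums of $\epsilon_k^2$ pass $u\mathcal N$. Put $Z_i=\max_{\mathcal K_i}y_k$, and define $x_i$ by $\mathcal N\psi(x_i)=t_i$.

Partition each $\mathcal K_i$ into alternating blocks and gaps. Blocks have length between $b$ and $2b$, gaps have length $b'$, and every block lies directly below a gap. Use the threshold $x_i$ on $\mathcal K_i$.

By Lemma A.9, the probability of an exceedance in some gap is $O(1/\log N)$. For a block $\mathcal B$, the roots in all higher blocks are measurable with respect to $\mathcal F_{\max\mathcal B+b'}$. Moreover, the probabilities in Lemma A.9 are uniformly $o(1)$. Successive conditioning gives
$$
\mathbb P(Z_1\le x_1,\ Z_2\le x_2)=\prod_{i=1}^2\prod_{\text{blocks }\mathcal B\subset\mathcal K_i}\Big\{1-(1+o(1))\psi(x_i)\sum_{k\in\mathcal B}\epsilon_k^2\Big\}+o(1)\to e^{-ut_1-(1-u)t_2}.
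$$

Thus $\mathcal N\psi(Z_1)$ and $\mathcal N\psi(Z_2)$ converge to independent exponential variables with rates $u$ and $1-u$. Their minimum is $\mathcal N\psi(Z)$, and the smaller one identifies the interval containing $\hat k$. Hence
$$
\mathbb P\{\mathcal N\psi(Z)>t,\ \hat k\in\mathcal K_1\}\to ue^{-t},
$$
which is the stated joint limit. The Gumbel form follows by taking logarithms and using $Z\sim(\frac32\log\mathcal N)^{2/3}$ in probability. ∎
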